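\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ve}{\epsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the Averaging Theorem for a Class of\\
``Non-Singularly Perturbed'' Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a controllable linear system with unconstrained controls that
drives a second system, whose right-hand side is bounded and is Lipschitz
in the states uniformly in the control. Gaitsgory and Shvartsman proved
that, on a finite time interval, the closure of the set of trajectories of
the driven system is the solution set of a convexified differential
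inclusion. We give a short self-contained proof. The least squared error
$D(t)$ with which a solution of the inclusion can be tracked up to time $t$
satisfies $\dot D\le 2LD$, where $L$ is the Lipschitz constant, and so it
vanishes. The argument needs no partition of the time interval, no
chattering construction and no relaxation theorem.
\end{abstract}

\noindent\textbf{Keywords:} averaging method, differential inclusions,
controllability, extremal aiming

\smallskip
\noindent\textbf{AMS Subject Classification:} 34A60, 34C29, 34E15

\section{Introduction and the main result}

This note is concerned with the control system
\begin{align}
\ve\,\dot y(t)&=Ay(t)+Bu(t), & y(0)&=y_0, \label{e:fast}\\
\dot z(t)&=g(u(t),y(t),z(t)), & z(0)&=z_0, \label{e:slow}
\end{align}
on a finite interval $[0,T]$. Here $\ve>0$ is arbitrary, $y(t)\in\R^m$,
$z(t)\in\R^n$, and the control $u(t)$ may take any value in $\R^k$. We
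assume that the constant matrices $A$ and $B$ satisfy
\begin{equation}\label{e:rank}
\operatorname{rank}[B,AB,\dots,A^{m-1}B]=m,
\end{equation}
and that there are constants $M$ and $L$ such that, for all values of the
arguments,
\begin{equation}\label{e:g}
\|g(u,y,z)\|\le M,\qquad
\|g(u,y,z)-g(u,y',z')\|\le L\bigl(\|y-y'\|+\|z-z'\|\bigr).
\end{equation}
All norms are Euclidean. A \emph{process} is a triple $(u,y,z)$ of functions
on $[0,T]$, with $u$ measurable and $y,z$ absolutely continuous, that has
the prescribed initial values and satisfies \eqref{e:fast}--\eqref{e:slow}
almost everywhere.

For small $\ve$ such a system is singularly perturbed, with a fast variable
$y$ and a slow variable $z$. The averaging method describes the limits of
the slow trajectories as $\ve\to0$ by a differential inclusion, under
suitable controllability or stability assumptions on the fast dynamics
(see, e.g., \cite{Gai}, \cite{Gra}, \cite{QW}). Gaitsgory and Shvartsman
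\cite{GS} (see \cite{GS2} for the journal version) found that, under
\eqref{e:rank} and \eqref{e:g}, there is no need to let $\ve$ tend to zero.

The inclusion in their result is
\begin{equation}\label{e:DI}
\dot z(t)\in V(z(t)),\quad z(0)=z_0,\qquad
V(z):=\overline{\operatorname{co}}\,\{g(u,y,z)\mid u\in\R^k,\ y\in\R^m\},
\end{equation}
where $\overline{\operatorname{co}}$ is the closed convex hull. Following
\cite{GS}, we write $\Z_T$ for the set of absolutely continuous solutions of
\eqref{e:DI} on $[0,T]$, and $\Z_T(\ve)$ for the set of $z$-components of
processes. Closure in the uniform norm on $[0,T]$ is denoted by $\cl$.

\begin{theorem}[Gaitsgory and Shvartsman]\label{Th-main}
Let \eqref{e:rank} and \eqref{e:g} hold. Then, for every $T>0$ and every
$\ve>0$,
\[
\cl(\Z_T(\ve))=\Z_T .
\]
\end{theorem}

Our contribution is the proof in Section~\ref{S2}. The next two remarks
relate it to earlier work.

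\medskip
REMARK I. The only earlier proof known to us is that of Gaitsgory and
Shvartsman, which we describe as it appears in \cite{GS}. It has two stages.
First, each vector in $V(z)$ is approximated by a time average of $g$. This
uses Carath\'eodory's theorem, a division of time according to the convex
weights, and a further subdivision on which $y$ is repeatedly steered back
to a chosen point. Second, these controls are joined along a grid on $[0,T]$
by means of projections onto $V$, the Lipschitz continuity of $V$, and a
discrete Gronwall estimate.

We dispense with both stages by differentiating the \emph{optimal} tracking
error with respect to the time horizon. To bound this derivative, it is
enough to modify a nearly optimal process by steering $y$ once and then
keeping the control constant. No convex combination has to be realized,
because a linear functional has the same infimum over a set as over its
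closed convex hull. Nor do we appeal to the Filippov--Wa\.zewski relaxation
theorem (see \cite{AF}) or to measurable selections. The price is that,
unlike \cite{GS}, we do not exhibit the approximating controls.

\medskip
REMARK II. The ideas combined here have the following origins. Steering $y$
quickly while $z$ hardly moves, and then holding the control, is taken from
\cite{GS}. Choosing a velocity by its scalar product with the current error
is the extremal aiming rule of Krasovskii and Subbotin \cite{KS}; see also
proximal aiming in \cite[Chapter~4]{CLSW} and the one-sided Lipschitz
estimates in \cite{DF}. Showing that a distance vanishes by means of a
differential inequality is the classical way to prove flow invariance (see
\cite{Bony}, \cite{Red}). We apply it to the distance from a solution of
\eqref{e:DI} to $\Z_T(\ve)$, measured in the uniform norm over a growing
interval.

\medskip
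The consequence for optimal control drawn in \cite{GS} follows in the same
way as there. Let $\Z_T^0$ be the set of solutions of \eqref{e:slow}
obtained when \eqref{e:fast} is dropped and both $u$ and $y$ are arbitrary
measurable functions.

\begin{corollary}[\cite{GS}]
Let \eqref{e:rank} and \eqref{e:g} hold, and let $G:\R^n\to\R$ be
continuous. For every $\ve>0$, the infima of $G(z(T))$ over $\Z_T(\ve)$ and
over $\Z_T^0$ coincide.
\end{corollary}

\begin{proof}
We have $\Z_T(\ve)\subset\Z_T^0\subset\Z_T=\cl(\Z_T(\ve))$, and the
functional $z\mapsto G(z(T))$ is continuous in the uniform norm.
\end{proof}

\section{Proof of the Main Result}\label{S2}

Fix $\ve>0$ and $T>0$. We begin with two consequences of \eqref{e:g}. First,
each set $V(z)$ lies in the closed ball of radius $M$ about the origin, so
every function in $\Z_T(\ve)$ or in $\Z_T$ is $M$-Lipschitz. Second, for a
constant control, \eqref{e:fast}--\eqref{e:slow} is an autonomous
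differential equation with a globally Lipschitz right-hand side. Its
solutions exist for all times, are continuously differentiable, and depend
continuously on the initial state, uniformly on bounded time intervals. In
particular, processes exist, and a process may be stopped at any moment and
continued with any step function as the control.

The first lemma is Kalman's classical controllability criterion (see, e.g.,
\cite[Chapter~3]{Son}). For completeness, its proof is included after that
of the theorem.

\begin{lemma}\label{Lem-steer}
For any $y',y''\in\R^m$ and any $\tau>0$, there is a step function $u$ that
takes the solution of $\ve\dot y=Ay+Bu$ from $y'$ to $y''$ in time exactly
$\tau$.
\end{lemma}

The second lemma is the routine half of the theorem.

\begin{lemma}\label{Lem-closed}
$\cl(\Z_T(\ve))\subset\Z_T$.
\end{lemma}

\begin{proof}
Let $(u_j,y_j,z_j)$ be processes with $r_j:=\max_{[0,T]}\|z_j-z\|\to0$. Then
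$z(0)=z_0$ and $z$ is $M$-Lipschitz, hence differentiable almost everywhere.
Let $t\in(0,T)$ be a point of differentiability, and let $0<h\le T-t$. By
\eqref{e:g}, for almost all $s\in[t,t+h]$ the vector $\dot z_j(s)$ lies
within $L(r_j+Mh)$ of $g(u_j(s),y_j(s),z(t))\in V(z(t))$. The distance to a
convex set is a convex function, so Jensen's inequality gives
\[
\dist\Bigl(\frac{z_j(t+h)-z_j(t)}{h},\,V(z(t))\Bigr)\le L(r_j+Mh).
\]
Let $j\to\infty$ and then $h\to0$. Since $V(z(t))$ is closed, it contains
$\dot z(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th-main}]
Fix $x\in\Z_T$. For $z\in\Z_T(\ve)$ and $t\in[0,T]$, put
\[
E(z,t):=\max_{0\le s\le t}\|z(s)-x(s)\|^2,\qquad
D(t):=\inf_{z\in\Z_T(\ve)}E(z,t).
\]
In view of Lemma~\ref{Lem-closed}, we only have to show that $D(T)=0$.

Each function $\|z-x\|$ is $2M$-Lipschitz and bounded by $2MT$, so its
square is $8M^2T$-Lipschitz. Running maxima and infima preserve this
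constant, and thus $D$ is Lipschitz. We shall prove that
\begin{equation}\label{e:key}
\dot D(t)\le 2L\,D(t)\qquad\text{for almost all }t\in(0,T).
\end{equation}
Then $e^{-2Lt}D(t)$ is nonincreasing. As it is nonnegative and vanishes at
$t=0$, it follows that $D(T)=0$.

Fix $t\in(0,T)$ such that $\dot D(t)$ and $\dot x(t)$ exist and
$\dot x(t)\in V(x(t))$. Almost every $t$ has these properties. Take a
minimizing sequence of processes $(u_j,y_j,z_j)$ for $D(t)$. The points
$z_j(t)$ are bounded, so, after passing to a subsequence,
\begin{equation}\label{e:min}
E(z_j,t)\to D(t)\qquad\text{and}\qquad z_j(t)\to a\in\R^n .
\end{equation}
The vector $p:=a-x(t)$ satisfies $\|p\|^2\le D(t)$. Let $\delta>0$.

\smallskip
(a) \emph{Choice of a constant control.} There is a pair
$(\hat u,\hat y)\in\R^k\times\R^m$ with
\[
\langle p,\;g(\hat u,\hat y,x(t))-\dot x(t)\rangle<\delta .
\]
Otherwise the closed half-space
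$\{v\mid\langle p,v-\dot x(t)\rangle\ge\delta\}$ would contain all the
vectors $g(u,y,x(t))$, hence their closed convex hull $V(x(t))$, and hence
$\dot x(t)$, which is absurd. By \eqref{e:g}, replacing $x(t)$ by $a$ in the
last argument of $g$ changes its value by at most $L\|p\|$. Therefore
\begin{equation}\label{e:aim}
\langle p,\;g(\hat u,\hat y,a)-\dot x(t)\rangle
<L\|p\|^2+\delta\le LD(t)+\delta .
\end{equation}

(b) \emph{Modification of the minimizing sequence.} For $j>1/t$, keep the
control $u_j$ up to time $t-1/j$, use Lemma~\ref{Lem-steer} to bring $y$ to
$\hat y$ at time $t$, and apply the constant control $\hat u$ on $[t,T]$.
The old and the new $z$-components are $M$-Lipschitz and agree up to time
$t-1/j$, so they differ by at most $2M/j$ on $[0,t]$. Hence \eqref{e:min}
holds, with the same $a$, for the new processes, which we again denote by
$(u_j,y_j,z_j)$.

On $[t,T]$ all the pairs $(y_j,z_j)$ now solve the same equation, the one
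with $u\equiv\hat u$, and their states at time $t$ converge to $(\hat y,a)$.
Consequently, $z_j$ converges uniformly on $[t,T]$ to the $z$-component
$\hat z$ of the solution that starts from $(\hat y,a)$ at time $t$. Put
$\varphi(s):=\|\hat z(s)-x(s)\|^2$ for $s\in[t,T]$. For $0<h\le T-t$ we
obtain
\begin{equation}\label{e:compare}
D(t+h)\le\lim_{j\to\infty}E(z_j,t+h)
=\max\Bigl\{D(t),\ \max_{t\le s\le t+h}\varphi(s)\Bigr\}.
\end{equation}

(c) \emph{Differentiation.} We have $\varphi(t)=\|p\|^2\le D(t)$. By
\eqref{e:aim}, the right derivative of $\varphi$ at $t$ is
\[
2\langle p,\;g(\hat u,\hat y,a)-\dot x(t)\rangle<c,
\qquad\text{where } c:=2LD(t)+2\delta>0 .
\]
Thus $\varphi(s)\le D(t)+c(s-t)$ for all $s\ge t$ close enough to $t$, and
\eqref{e:compare} yields $D(t+h)\le D(t)+ch$ for all small $h>0$. Hence
$\dot D(t)\le 2LD(t)+2\delta$. Letting $\delta\to0$ gives \eqref{e:key} and
completes the proof.
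\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem-steer}]
The state reached from $y'$ at time $\tau$ is
\[
e^{A\tau/\ve}y'+\frac1\ve\int_0^\tau e^{A(\tau-s)/\ve}Bu(s)\,ds .
\]
As $u$ runs over the step functions, the integrals form a linear subspace of
$\R^m$. Let $q$ be orthogonal to this subspace. Then the continuous function
$s\mapsto q^{\top}e^{A(\tau-s)/\ve}B$ has zero integral over every
subinterval of $[0,\tau]$, so it vanishes on $[0,\tau]$. Its derivatives at
$s=\tau$ give $q^{\top}A^iB=0$ for $i=0,\dots,m-1$, and $q=0$ by
\eqref{e:rank}. The subspace is therefore all of $\R^m$.
\end{proof}

\end{document}
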